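\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ms}{m_*}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Locating the onset of overtraining for AdaBoost with decision trees of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AdaBoost with a fixed learning rate is studied on $n$ training events in $d$ variables. Each of its $m$ trees minimizes the weighted error among trees with at most $J$ terminal nodes, with $d$ and $J$ fixed. Put $p=\min(J-1,d)$, and let $\ms=n^2/(\ln n)^{2p-1}$ for $p\ge2$ and $\ms=n^2$ for $p=1$. We prove three statements. a) For $J>d$, the classifier is Bayes consistent for every distribution if $m\to\infty$ and $m=o(\ms)$. When $d\ge2$, this range cannot be extended to $m\le c\ms$ for any $c>0$. b) Suppose that the variables have a density bounded above and below on a cube, and that the log-likelihood ratio is a sum of bounded functions of $p$ variables. Then the training and test score distributions agree asymptotically if and only if $m=o(\ms)$. c) Suppose also that these functions are smooth and that $n^{3/2}\le m\le c\ms$ with $c$ small. Then the variance of the error of the clipped score, and the relative loss of significance in a weighted counting analysis, have the exact order $\sqrt{m/\ms}$. For decision trees, this locates the transition inside the gap between $n^{1-\epsilon}$ and $n^2\ln n$ left by Bartlett and Traskin.
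\end{abstract}

\maketitle

\section{Introduction}

Boosted decision trees (BDTs)~\cite{FS,Friedman} are a standard way to separate signal from background in high energy physics. Xia~\cite{Xia} asked how the score distribution and the statistical significance evolve with the number of trees. Treating the trees as weak and independent, he found a Gaussian score whose variance is the sum of the squared tree weights, and a significance that rises whenever the loss falls. On a finite sample this improvement must end. In practice the end is detected by comparing the score distributions of the training and test samples~\cite{TMVA}. In this paper we determine, up to a constant factor, the number of trees at which the two distributions separate for the Adaptive BDT (AdaBDT, or AdaBoost). No independence between trees is assumed.

Consistency under early stopping was studied in Refs.~\cite{Jiang04,ZY,Telgarsky}. The closest result is that of Bartlett and Traskin~\cite{BT}, who proved that unmodified AdaBoost is consistent after $n^{1-\epsilon}$ rounds. They noted that it can interpolate the sample after order $n^2\ln n$ rounds~\cite{Jiang02}, and asked what happens in between. More recent sharp results concern other settings: separable data in high dimension~\cite{LS}, a guaranteed weak-learning advantage~\cite{Hog}, or randomized trees at a fixed boosting time~\cite{DD}. We show that for trees with $J$ terminal nodes in $d$ variables the transition is at
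\begin{equation}\label{eq:mstar}
\ms=\begin{cases} n^2, & p=1,\\ n^2/(\ln n)^{2p-1}, & p\ge2,\end{cases}
\qquad p=\min(J-1,d).
\end{equation}

The proof goes through the discrepancy of boxes. Links between weak learning and discrepancy are due to Mannor and Meir~\cite{MM} and to Alon et al.~\cite{AGHM}; see also Ref.~\cite{CLZ}. Our upper bounds follow the ideas behind the known upper bounds for box discrepancy~\cite{Nikolov} and for the entropy of distribution functions~\cite{DKLL,BGL}. The main step is a matching lower bound for every $p$, Proposition~\ref{prop:edge}. It is a discrete relative of the small-ball problem for the Brownian sheet, where the exponent $2p-1$ was established for $p=2$ by Talagrand~\cite{Tal} and conjectured for larger $p$~\cite{BLV}. We assume no conjecture. The usual approach to that problem seeks an inequality for Haar sums with \emph{all} choices of signs, whereas we need only \emph{typical} signs. For these, a Riesz product of the kind used in Refs.~\cite{Halasz,Tem,BLV} can be controlled by a second-moment calculation, as in multiplicative chaos~\cite{Kahane}.

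The algorithm and the notation are set up in Sec.~\ref{sec:elements}. The main theorems are proved in Sec.~\ref{sec:ada}. Section~\ref{sec:grad} compares them with the Gradient BDT (GradBDT), Sec.~\ref{sec:sig} treats the significance, and Sec.~\ref{sec:summary} is a summary. Three estimates on sums of trees are proved in the appendices.

\section{Basic elements of the algorithm}\label{sec:elements}

An event is a pair $(X,Y)\in\R^d\times\{\pm1\}$, with $Y=1$ for signal. We write $P$ for the expectation over a new event and $P_n$ for the average over $n$ independent training events. The test and training losses of a score function $y$ are $L(y)=Pe^{-Yy(X)}$ and $\hat L(y)=P_ne^{-Yy(X)}$.

Fix $d\ge1$, $J\ge2$ and a learning rate $\nu\in(0,1]$; the original algorithm has $\nu=1$. A tree $k$ has outputs $\pm1$, cuts of the form $x_j<c$, and at most $J$ terminal nodes. Starting from $y_0=0$, AdaBDT proceeds as in Table~\ref{tab:ada}. Ties are broken arbitrarily. If a tree classifies the whole sample correctly, the algorithm stops and returns that tree.

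\begin{table}[h]
\caption{\label{tab:ada}One step of AdaBDT.}
\begin{tabular}{ll}
\hline\hline
Training loss & $L_t=\hat L(y_t)$\\
Tree & $k_t$ maximizes $P_n[Yk(X)e^{-Yy_t(X)}]$; the maximum is $r_t$\\
Misclassification rate\quad & $\epsilon_t=\frac12(1-r_t/L_t)$\\
Tree weight & $\alpha_t=\frac\nu2\ln\frac{1-\epsilon_t}{\epsilon_t}$\\
Score & $y_{t+1}=y_t+\alpha_tk_t$\\
Total weight & $W_t=\sum_{s<t}\alpha_s$\\
\hline\hline
\end{tabular}
\end{table}

An \emph{orthant} $B$ is a set defined by at most $p$ conditions $x_j<u_j$. Let $\|g\|$ be the least total variation of a signed measure $\mu$ on orthants with $g=\int\one_B\,d\mu(B)$. Every terminal node is a signed sum of boundedly many orthants. Conversely, $\pm1$ and $\pm(2\one_B-1)$ are trees. Hence
\begin{equation}\label{eq:norm}
\|y_t\|\lesssim W_t,\qquad |P_n[Ye^{-Yy_t}g]|\le r_t\|g\|.
\end{equation}
Only these properties of the trees, and their symmetry under a change of sign, are used. The results for AdaBDT therefore also hold for trees of fixed depth, with $p=\min(\text{depth},d)$.

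The ideal score is
\[
f(x)=\frac12\ln\frac{\Pr(Y=1\mid X=x)}{\Pr(Y=-1\mid X=x)}.
\]
We call the distribution \emph{regular} if
\begin{itemize}
\item $X$ has a density on $[0,1]^d$ that is bounded above and away from zero;
\item $f$ is a sum of bounded measurable functions of at most $p$ variables each.
\end{itemize}
For $J>d$, the second condition only says that $f$ is bounded. A regular distribution is called \emph{smooth} if $\|f\|<\infty$. This holds when the summands are $C^p$ on the closed cube. The label noise is
\[
v=Ye^{-Yf(X)},\qquad \E[v\mid X]=0,\qquad \E[v^2\mid X]=1.
\]

We write ``w.h.p.'' for ``with probability tending to one as $n\to\infty$'', and $\clip_\tau$ for truncation to $[-\tau,\tau]$. Constants $c,C$ and those in $\lesssim,\asymp$ may depend on $d,J,\nu$, on the density bounds, on $\sup|f|$, and on a fixed upper bound for $m/\ms$.

With $a=\alpha_t/\nu$, a direct calculation gives $L_{t+1}/L_t=\cosh((1-\nu)a)/\cosh a$. Convexity of $\ln\cosh$ and $L_t\le1$ then give
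\begin{equation}\label{eq:step}
\ln\frac{L_t}{L_{t+1}}\gtrsim\min(\alpha_t^2,\alpha_t),\qquad L_t-L_{t+1}\gtrsim r_t^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W}
W_m\lesssim\sqrt{m\Lambda}+\Lambda,\qquad \Lambda=\ln(1/L_m).
\end{equation}
If $L_m$ is bounded below, then for $t<m$ the weights $\alpha_t$ are bounded and $\alpha_t^2\asymp L_t-L_{t+1}$. We also need a convergence rate of the type proved in Ref.~\cite{MRS}.

\begin{lemma}\label{lem:opt}
Suppose that $\|g\|\le b$, $L_t\ge\lambda>0$ and $\mathcal E_t=L_t-\hat L(g)>0$. Then $W_t\le C\mathcal E_t^{-20/9}$ and $t\le C\mathcal E_t^{-49/9}$, where $C$ also depends on $b$ and $\lambda$.
\end{lemma}

\begin{proof}
We may take $b\ge1$. Convexity and Eq.~\eqref{eq:norm} give $\mathcal E_s\le r_s(b+W_s)$. The ratio $(L_s-L_{s+1})/(\alpha_sr_s)$ tends to $1-\nu/2\ge\frac12$ as $\alpha_s\to0$. By Eq.~\eqref{eq:step}, it is therefore at least $0.45$ for all $s<t$, except for boundedly many steps of bounded weight. At the non-exceptional steps,
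\[
\mathcal E_{s+1}\le\mathcal E_s\Big(1-\frac{0.45\,\alpha_s}{b+W_s}\Big)\le\mathcal E_s\Big(\frac{b+W_s}{b+W_{s+1}}\Big)^{0.45}.
\]
Thus $b+W_t\le C\mathcal E_t^{-20/9}$. Moreover, $\mathcal E_s-\mathcal E_{s+1}\gtrsim\mathcal E_s^2/(b+W_t)^2$, which gives $t\lesssim(b+W_t)^2/\mathcal E_t$.
\end{proof}

\section{Training and test scores in the Adaptive BDT method}\label{sec:ada}

We first state the three estimates on which the argument rests. In them, $\delta=\delta_n$ is a bounded deterministic sequence with $\delta\ge n^{-1/4}$. The first estimate compares training and test averages (Appendix~\ref{app:entropy}).

\begin{lemma}\label{lem:ulln}
Let the distribution be arbitrary and fix $\tau\in(0,1]$. Let $\chi(y)=\chi(X,Y,y(X))$ be $1$-Lipschitz in its last argument, with $|\chi|\le\tau$; it may depend on $n$. W.h.p., every $y$ with $\|y\|\le\delta^3\sqrt{\ms}$ satisfies
\[
|(P_n-P)\chi(y)|\le C_d\big[\delta^{3/2}(P\chi(y)^2)^{1/4}+\tau^{1/3}\delta^2\big].
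\]
\end{lemma}

The second says that such a score cannot fit the sample by spikes that test events miss (Appendix~\ref{app:haar}). Put $\theta_n=(\ln n)^{-1/2}$ if $p\ge2$, and $\theta_n=1$ if $p=1$.

\begin{lemma}\label{lem:spike}
Let the distribution be regular and let $S(x)$ be a deterministic interval, depending measurably on $x$ and possibly on $n$. For all $\tau,\kappa\in(0,1]$ there is $\eta>0$, independent of $S$, such that w.h.p.\ the following holds. If $\|y\|\le\delta^3\sqrt{\ms}$ and $P(y\notin S)\le\eta\delta^2$, then
\[
P_n\big(\operatorname{dist}(y,S)>\tau\big)\le\kappa\delta^2+C\theta_n\delta^3/\tau .
\]
\end{lemma}

The third says that, until a definite part of the noise has been fitted, some tree is correlated with the rest (Appendix~\ref{app:riesz}). Let $\rho(z)=\min(z^2,|z|)$.

\begin{proposition}\label{prop:edge}
For a regular distribution there are $c,\delta_0>0$ with the following property. If $\delta\le\delta_0$, then w.h.p.\ every $z\in\R^n$ with $P_n\rho(z)\le c\delta^2$ satisfies
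\[
\sup_B|P_n[(v-z)\one_B]|\ge\frac{c}{\delta\sqrt{\ms}} .
\]
\end{proposition}

We say that a sequence $m=m_n$ is \emph{free of overtraining} if $(P_n-P)\chi(Y,y_m(X))\to0$ in probability for every bounded $\chi$ that is Lipschitz in the score.

\begin{theorem}\label{thm:safe}
Let the distribution be arbitrary and let $m=o(\ms)$.

a) If the Bayes error is positive, then $m$ is free of overtraining. This remains true for any rule that chooses trees with $\epsilon_t\le\frac12$, such as growth by the Gini index.

b) If $J>d$ and $m\to\infty$, then the test error of $\sgn y_m$ tends in probability to the Bayes error.
\end{theorem}

\begin{proof}
Suppose that the Bayes error $R_*$ is positive. We first show that, whenever $m=O(\ms)$, there is $\lambda>0$ such that w.h.p.
\begin{equation}\label{eq:floor}
L_m\ge\lambda,\qquad\text{and hence}\qquad W_m=O(\sqrt m).
\end{equation}
Choose $\Lambda_0$ with $e^{-\Lambda_0}\le R_*/2$. Suppose that $\Lambda\ge\Lambda_1\ge\Lambda_0$, and put $\tilde y=(\Lambda_0/\Lambda)y_m$. Jensen's inequality and Eq.~\eqref{eq:W} give
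\[
\hat L(\tilde y)\le e^{-\Lambda_0},\qquad\|\tilde y\|\lesssim\Lambda_0\big(\sqrt{m/\Lambda_1}+1\big).
\]
For $\chi(y)=\min(1,e^{-Yy})$ we then have $P\chi(\tilde y)\ge R_*$ and $P_n\chi(\tilde y)\le R_*/2$. If $\Lambda_1$ is a large constant, this contradicts Lemma~\ref{lem:ulln} with a small constant $\delta$. A perfect tree $k$ is excluded in the same way, using $\tilde y=\Lambda_0k$. This proves Eq.~\eqref{eq:floor}. Part a) follows from Lemma~\ref{lem:ulln} with $\delta\to0$. The optimality of the trees has not been used.

For b), let $L_*$ be the infimum of $L$ over all measurable scores and fix $\eta\in(0,1)$. Since $p=d$, every function that is constant on the cells of a finite grid has finite norm. Some such $g$ has $L(g)\le L_*+\eta$. Lemma~\ref{lem:opt} with $\lambda=\eta$ gives $L_m\le L_*+3\eta$ w.h.p.

Put $\Lambda_0=\ln(1/\eta)$ and $\tilde y=\min(1,\Lambda_0/\Lambda)\,y_m$, or $\tilde y=\Lambda_0k$ if a perfect tree was returned. Then $\hat L(\tilde y)\le L_*+3\eta$ and $\|\tilde y\|=o(\sqrt{\ms})$. Clipping at $\Lambda_0$ increases the loss by at most $\eta$. By Lemma~\ref{lem:ulln}, $L(\clip_{\Lambda_0}\tilde y)\le L_*+5\eta$ w.h.p. This score has the same sign as the output. Finally, the excess classification error of a score is at most $\sqrt{2(L-L_*)}$~\cite{Zhang}.
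\end{proof}

To see that $\ms$ is the right scale, we measure the error of a score on test events by
\[
D(y)=P\min\{(y-f)^2,1\}.
\]

\begin{theorem}\label{thm:main}
Let the distribution be regular. Let $m\le c_0\ms$, where the constant $c_0>0$ is arbitrary if $p\ge2$ and sufficiently small if $p=1$. Assume either that $m/\ms$ is bounded away from zero, or that the distribution is smooth and $m\ge n^{3/2}$. Then w.h.p.
\begin{equation}\label{eq:main}
\hat L(f)-\hat L(y_m)\asymp D(y_m)\asymp\sqrt{m/\ms}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=(m/\ms)^{1/4}$, so that $\delta\ge n^{-1/8}$ for large $n$. We work on the event in Eq.~\eqref{eq:floor}.

\emph{Step 1: a lower bound on the training loss.} Write $\Delta=y-f$ and
\[
\chi(\Delta)=e^{-Yf}\big(\min(e^{-Y\Delta},3)-1\big),\qquad z=v-Ye^{-Yy}=v(1-e^{-Y\Delta}).
\]
The function $\chi$ is bounded and Lipschitz, $\chi^2\lesssim\min(\Delta^2,1)$, and
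\begin{equation}\label{eq:pos}
\E[\chi(\Delta)\mid X]=\frac{\min(e^{\Delta},3)+\min(e^{-\Delta},3)-2}{2\cosh f}\asymp\min(\Delta^2,1).
\end{equation}
Let $\|y\|\le b^3\sqrt{\ms}$, where $b\ge n^{-1/4}$ is bounded. Lemma~\ref{lem:ulln} and Young's inequality give
\[
P_n\chi(\Delta)\ge cD(y)-Cb^2,\qquad P_n\min(\Delta^2,1)\le2D(y)+Cb^2.
\]
In addition,
\[
\hat L(y)-\hat L(f)=P_n\chi(\Delta)+P_n[e^{-Yf}(e^{-Y\Delta}-3)_+]
\]
and $\rho(z)\lesssim\min(\Delta^2,1)+(e^{-Y\Delta}-3)_+$. So w.h.p., for all such $y$,
\begin{equation}\label{eq:basic}
\hat L(y)-\hat L(f)\ge c\,[D(y)+P_n\rho(z)]-Cb^2 .
\end{equation}

\emph{Step 2: the upper bounds.} Fix $\beta\in(0,1]$, and let $t_0$ be the first time at which $L_t\le\hat L(f)+\beta\delta^2$. We claim that w.h.p.
\[
t_0=o(m),\qquad W_{t_0}=o(\delta^3\sqrt{\ms}).
\]
In the smooth case, Lemma~\ref{lem:opt} with $g=f$ gives $t_0=O(n^{49/36})$ and $W_{t_0}=O(n^{5/9})$, while $\delta^3\sqrt{\ms}\ge n^{5/8}$. In the other case $\delta$ is bounded below. Approximating the summands of $f$ by step functions gives a fixed $g$ of finite norm with $L(g)\le L(f)+\beta\delta^2/4$. Lemma~\ref{lem:opt} then shows that $t_0$ and $W_{t_0}$ are bounded.

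Next we show by induction that $\|y_t\|\le(C_1\delta)^3\sqrt{\ms}$ for all $t\le m$, if $C_1$ is a large constant. This holds for $t\le t_0$. If it holds at some $t\in[t_0,m)$, then Eq.~\eqref{eq:basic} gives $L_{t_0}-L_t\lesssim C_1^2\delta^2$. Hence
\[
\|y_{t+1}\|\lesssim W_{t_0}+\sqrt{m(L_{t_0}-L_t)}+1\lesssim C_1\delta^3\sqrt{\ms}.
\]
The implied constant does not depend on $C_1$, so the induction closes. Applying Eq.~\eqref{eq:basic} once more, we obtain for $t_0\le t\le m$
\begin{equation}\label{eq:upper}
\hat L(f)-L_t\lesssim\delta^2,\qquad D(y_t)\lesssim\delta^2,\qquad P_n\rho(z_t)\lesssim\delta^2,
\end{equation}
with constants independent of $\beta$.

\emph{Step 3: the training loss falls.} Suppose first that $\delta$ is below a small constant. By Eq.~\eqref{eq:upper}, Proposition~\ref{prop:edge} applies to every $z_t$, with a constant multiple of $\delta$ in place of $\delta$. Since $v-z_t=Ye^{-Yy_t}$, Eq.~\eqref{eq:norm} gives
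\begin{equation}\label{eq:edge}
r_t\gtrsim\frac1{\delta\sqrt{\ms}}\qquad(t_0\le t\le m).
\end{equation}
By Eq.~\eqref{eq:step}, $L_{t_0}-L_m\ge c_1m/(\delta^2\ms)=c_1\delta^2$, with $c_1\le1$ independent of $\beta$. The choice $\beta=c_1/2$ yields $\hat L(f)-L_m\gtrsim\delta^2$. For larger $\delta$, the same bound follows because $L_t$ is decreasing and $\delta$ is bounded.

\emph{Step 4: the error is visible on test events.} Let $a=a_n\in[-1,1]$ be deterministic. We prove that, for some $\eta>0$ independent of $a$, w.h.p.
\begin{equation}\label{eq:shift}
P\min\{(y_m-f-a)^2,1\}\ge\eta\delta^2 .
\end{equation}
The case $a=0$ completes the proof. Put $\Delta=y_m-f$ and $\Delta'=a+\clip_\tau(\Delta-a)$. By Step 3, $-P_n\chi(\Delta)\ge c_2\delta^2$. By Eq.~\eqref{eq:pos}, $P\chi(\Delta')\ge0$. Therefore
\[
c_2\delta^2\le|(P_n-P)[\chi(\Delta')-\chi(a)]|+|(P_n-P)\chi(a)|+CP_n(|\Delta-a|>\tau).
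\]
Suppose that Eq.~\eqref{eq:shift} fails. By Lemma~\ref{lem:ulln}, the first term is at most $C(\eta^{1/4}+\tau^{1/3})\delta^2$. The second is $o(\delta^2)$ w.h.p. We also have $P(|\Delta-a|>\tau/2)\le4\eta\delta^2/\tau^2$. So, for $\eta$ small in terms of $\tau$ and $\kappa$, Lemma~\ref{lem:spike} bounds the third term by $C(\kappa+\theta_n\delta/\tau)\delta^2$.

Choose $\tau$ and $\kappa$ small, and then $\eta$ small. The quantity $\theta_n\delta/\tau$ tends to zero if $p\ge2$, and is small for small $c_0$ if $p=1$. This gives a contradiction.
\end{proof}

\begin{corollary}\label{cor:iff}
For a regular distribution, $m$ is free of overtraining if and only if $m=o(\ms)$. If $m\to\infty$ and $m=o(\ms)$, then $D(y_m)\to0$ in probability.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:safe}a). If $m\ge c\ms$ along a subsequence, then Theorem~\ref{thm:main} and the monotonicity of $L_t$ give $L_m\le L(f)-c'$ w.h.p., for some $c'>0$. Take $\chi(y)=\min(e^{-Yy},e^H)$. Then $P_n\chi(y_m)\le L(f)-c'$, whereas
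\[
P\chi(y_m)\ge L(\clip_Hy_m)-e^{-H}\ge L(f)-e^{-H}.
\]
For large $H$ this proves necessity. The last statement follows from Lemma~\ref{lem:opt} and Eqs.~\eqref{eq:floor} and \eqref{eq:basic}, with $b\to0$.
\end{proof}

The same threshold is sharp for the classification error.

\begin{theorem}\label{thm:bayes}
Let $p\ge2$ and $c>0$. There are a smooth regular distribution and a deterministic sequence $m\in[c\ms/2,c\ms]$ for which the test error of $\sgn y_m$ does not tend in probability to the Bayes error.
\end{theorem}

\begin{proof}
Let $X$ be uniform and $f\equiv f_0\in(0,1]$. The constants below do not depend on $f_0$. Since $\sum_tr_t^2\lesssim1$, some deterministic $m$ in the stated range has $\E r_m^2=O(1/m)$. By Eq.~\eqref{eq:floor} and Theorem~\ref{thm:main}, with probability at least $\frac12$ for large $n$,
\[
r_m=o(1),\qquad P_nv=o(1),\qquad r_mW_m\le C,\qquad P_n[Yz_m]=\hat L(f)-L_m\ge c_1 .
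\]
The constant trees give $|P_nz_m|\le r_m+|P_nv|=o(1)$. Hence the negative part of $z_m$ satisfies $P_n(z_m)_-\ge c_1/3$.

Also $P_n[-Yy_me^{-Yy_m}]\le r_mW_m\le C$, so $P_n[e^{-Yy_m}\one\{-Yy_m>H\}]\le(C+1)/H$. For $H\ge1$ we have pointwise
\[
(z_m)_-\le Cf_0+Ce^H\min\{(y_m)_-,1\}+e^{-Yy_m}\one\{-Yy_m>H\}.
\]
Taking $H$ large and $f_0$ small gives $P_n(y_m<-\tau)\ge\tau$ for a constant $\tau>0$. Lemma~\ref{lem:spike}, with $S=[0,\infty)$ and a constant $\delta$, then gives $P(y_m<0)\ge\eta$ for a constant $\eta>0$. The excess error is at least $\eta\tanh f_0$.
\end{proof}

\section{Overtraining in the Gradient BDT method}\label{sec:grad}

Reference~\cite{Xia} relates AdaBDT to GradBDT with two terminal nodes. With three or more nodes, the two methods overtrain on different scales.

Consider GradBDT with the squared loss on a regular distribution. Let the cuts and the real node outputs maximize the reduction of the loss, and let the outputs then be multiplied by $\nu$. For $J\ge3$, two cuts on $x_1$ isolate the event with the largest residual. This event carries at least a fraction $1/n$ of the loss. Hence every tree multiplies the training loss by at most $1-\nu(2-\nu)/n$.

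After $Cn$ trees, with $C$ large, the training average of $\min\{(Y-y_m)^2,1\}$ is therefore below half the Bayes error. Its test average is never below the Bayes error. So this GradBDT is overtrained after $O(n)$ trees, while AdaBDT with trees of the same size is not overtrained before order $\ms$.

\section{Score variance and statistical significance}\label{sec:sig}

Let $\bar y_m=\clip_Hy_m$, with a fixed $H\ge\sup|f|+1$. Consider a counting analysis that gives each event the weight $e^{2\bar y_m}$. For expected yields $N_s\ll N_b$, its significance is
\[
Z_m=\frac{N_s}{\sqrt{N_b}}\,\frac{P_Se^{2\bar y_m}}{\sqrt{P_Be^{4\bar y_m}}},
\]
where $P_S$ and $P_B$ are the signal and background expectations. The best weight is $e^{2f}$. It gives $Z_*^2=(N_s^2/N_b)\int(dP_S)^2/dP_B$, which is the small-signal significance of Ref.~\cite{Xia} for the ideal score.

\begin{corollary}\label{cor:sig}
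For a smooth regular distribution there is $c>0$ such that, if $n^{3/2}\le m\le c\ms$, then w.h.p.
\[
1-\frac{Z_m^2}{Z_*^2}\asymp\Var_P(\bar y_m-f)\asymp\sum_{m/2\le t<m}\alpha_t^2\asymp\sqrt{m/\ms}.
\]
\end{corollary}

\begin{proof}
Let $\delta^2=\sqrt{m/\ms}$ and $\bar\Delta=\bar y_m-f$. The estimate for the sum follows from $\alpha_t^2\asymp L_t-L_{t+1}$ and Eqs.~\eqref{eq:upper} and \eqref{eq:edge}.

We have $P\bar\Delta^2\lesssim D(y_m)\lesssim\delta^2$, so $|P\bar\Delta|\le C\delta\le\frac12$ for small $c$. For $|a|\le\frac12$,
\[
4(\bar\Delta-a)^2\ge\min\{(y_m-f-a)^2,1\}.
\]
Apply Eq.~\eqref{eq:shift} to the boundedly many points of a grid of spacing $\sqrt\eta\,\delta/4$ in $[-C\delta,C\delta]$. This gives $\Var_P\bar\Delta\gtrsim\delta^2$.

Finally, let $\tilde P$ be the probability measure proportional to $e^{4f}P_B$. Then
\[
1-Z_m^2/Z_*^2=\Var_{\tilde P}(e^{2\bar\Delta})\big/\tilde Pe^{4\bar\Delta}.
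\]
This is comparable to $\Var_P\bar\Delta$, because $\bar\Delta$ is bounded and the two measures have comparable densities.
\end{proof}

Thus the rule of Ref.~\cite{Xia}, that weak trees add a variance $\sum\alpha_t^2$, has the correct order for the late trees. In this range, however, a lower training loss comes with a lower significance. Both effects have the order $\sqrt{m/\ms}$.

\section{Summary}\label{sec:summary}

For regular distributions, AdaBDT with error-minimizing trees of fixed size begins to overtrain at the number of trees $\ms$ in Eq.~\eqref{eq:mstar}. For $J>d\ge2$, the same number marks the end of the range in which every diverging number of trees is universally consistent. For smooth distributions and $n^{3/2}\le m\le c\ms$, the variance of the score error and the loss of significance grow as $\sqrt{m/\ms}$. We have not determined the shape of the score distribution at $m\asymp\ms$, or the test error for $m\gg\ms$. For trees grown greedily node by node, only Theorem~\ref{thm:safe}a) is claimed.

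\appendix

\section{Covering numbers of sums of trees}\label{app:entropy}

The appendices use symmetrization, contraction, and the inequalities of Dudley, Sudakov and McDiarmid in their standard forms~\cite{BLM,vdVW}. They also use the following results~\cite{BLM}.
\begin{itemize}
\item \emph{Talagrand's inequality.} For a class with $|g|\le1$ and $Pg^2\le s^2$, the variable $Z=\sup|(P_n-P)g|$ satisfies $Z\lesssim\E Z+s\sqrt{\ln n/n}+\ln n/n$ with probability at least $1-1/n$.
\item \emph{Convex concentration.} A convex $b$-Lipschitz function $F$ of independent, uniformly bounded variables satisfies $\Pr(|F-\E F|>s)\le Ce^{-cs^2/b^2}$.
\item \emph{Bonami's inequality.} Let $g$ be a multilinear polynomial in independent uniform signs. Multiply each term of degree $l$ by $3^{l/2}$ to obtain $\tilde g$. Then $(\E g^4)^{1/4}\le(\E\tilde g^2)^{1/2}$.
\end{itemize}

\begin{lemma}\label{lem:entropy}
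Let $\mu$ be a probability measure on $\R^d$ and $0<\eta\le1$. The class $\{\|g\|\le1\}$ has an $\eta$-net in $L^2(\mu)$ of logarithmic size at most $C_d\,\eta^{-1}\ln^{p-1/2}(e/\eta)$. For $p=1$ the logarithmic factor can be omitted.
\end{lemma}

\begin{proof}
For $p=1$, this follows from the classical bound for monotone functions~\cite[Theorem 2.7.5]{vdVW}. Let $p\ge2$. Writing each coordinate as a quantile function of a uniform variable, we may assume that $\mu$ has uniform marginals on $[0,1]$.

Fix an integer $h\ge1$ and a set of $p$ variables. Take a dyadic box in the first $p-1$ of them, with all sides at least $2^{-h}$. Cut the cylinder over this box along the last variable into consecutive blocks of measure $2^{-h}$, leaving at most one incomplete block. Over all choices, the complete blocks span a space of dimension at most $N=Ch^{p-1}2^h$. Let $\Pi$ be the orthogonal projection onto this space.

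Round the first $p-1$ thresholds of an orthant down to multiples of $2^{-h}$. The result is a disjoint union of $O(h^{p-1})$ initial parts of cylinders. Hence $\|(1-\Pi)\one_B\|_2^2\lesssim h^{p-1}2^{-h}$. Orthants have polynomial covering numbers. For the isonormal Gaussian process $\mathbb G$ on $L^2(\mu)$, Dudley's bound therefore gives
\[
\E\sup_{\|g\|\le2,\ \|g\|_2\le2\eta}\mathbb G(g)\le2\eta\sqrt N+2\,\E\sup_B|\mathbb G((1-\Pi)\one_B)|\lesssim\eta\sqrt N+\sqrt{h^p2^{-h}} .
\]
Choose $2^h\asymp\eta^{-1}\sqrt{\ln(e/\eta)}$, so that the right side is $O(\eta\sqrt N)$. By Sudakov's inequality, the part of the class within $2\eta$ of any one of its members has an $\eta$-net of logarithmic size $O(N)$. Summing over the radii $\eta,2\eta,4\eta,\dots$ proves the lemma.
\end{proof}

In particular, for $\eta\ge1/n$ and any $\mu$, the class $\{\|y\|\le\delta^3\sqrt{\ms}\}$ has an $\eta$-net of logarithmic size
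\begin{equation}\label{eq:net}
O(n\delta^3/\eta).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ulln}]
Restrict the class by $P\chi(y)^2\le s^2$, where $s\le1$. Let $\mathcal R$ be the expected Rademacher average of the functions $\chi(y)$, and let $\hat s^2=\sup P_n\chi(y)^2$. Dudley's bound with Eq.~\eqref{eq:net}, and contraction, give
\[
\mathcal R\lesssim\delta^{3/2}(\E\hat s^2)^{1/4}+1/n,\qquad \E\hat s^2\lesssim s^2+\tau\mathcal R .
\]
Hence $\mathcal R\lesssim\delta^{3/2}s^{1/2}+\tau^{1/3}\delta^2$. By symmetrization and Talagrand's inequality, $\sup|(P_n-P)\chi(y)|$ obeys the same bound with probability at least $1-1/n$. The additional terms are absorbed because $\delta\ge n^{-1/4}$. A union bound over the $O(\ln n)$ dyadic values of $s$ between $\min(\tau^{2/3}\delta,1)$ and $1$ completes the proof.
\end{proof}

\section{Haar functions and the absence of spikes}\label{app:haar}

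For $a\ge0$, a Haar function of scale $a$ equals $1$ and $-1$ on the two halves of a dyadic interval of length $2^{-a}$, and vanishes elsewhere. The constant $1$ is given the scale $-1$. A tensor product $\phi$ of such functions has a \emph{shape} $(a_1,a_2,\dots)$ and a \emph{level} $|\phi|=\sum_i(a_i)_+$. Its support has volume $2^{-|\phi|}$, and the supports of the functions of one shape tile the cube. From now on, $\Pi$ is the orthogonal projection, for Lebesgue measure, onto the Haar functions of level less than $h$ that involve at most $p$ variables.

For $u,x\in[0,1)^p$, let $l_i$ be the number of initial binary digits shared by $u_i$ and $x_i$. Put
\[
j=j(u,x)=\sum_il_i-h,\qquad Q(u,x)=(\min(j,h)+1)^{p-1}\one\{j\ge0\}.
\]
At most $Q$ dyadic boxes of volume $2^{-h}$ contain both points. Similarly, the number of Haar functions of level $l$ whose support contains both points is $O((j+h-l+1)^{p-1})$, and it is zero if $l>j+h$.

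For fixed $u$ and $i\ge0$, the set $\{x:j=i\}$ has volume at most $(h+i+1)^{p-1}2^{-h-i}$. Put
\[
\lambda_h=\tfrac14(h+1)^{-(p-2)_+}.
\]
Then $\lambda_hQ\le(j+1)/4$ on $\{j\ge0\}$. Since $e^{1/4}<2$, for each fixed $b\ge0$ we obtain
\begin{equation}\label{eq:count}
\int_{j\ge0}(j+1)^be^{\lambda_hQ(u,x)}\,dx\le C_b\,h^{p-1}2^{-h}.
\end{equation}

\begin{lemma}\label{lem:local}
Let the distribution be regular, let $\sigma_i$ be independent uniform signs, and fix $\gamma\in(0,1]$. For large $n$,
\[
\E\sup\big\{|P_n\sigma g|:\|g\|\le2\delta^3\sqrt{\ms},\ Pg^2\le\gamma^2\delta^2\big\}\lesssim\sqrt\gamma\,\delta^2+\theta_n\delta^3 .
\]
\end{lemma}

\begin{proof}
Let $p\ge2$. Choose $h$ with $h^{p-1}2^h\asymp n\delta^2/\gamma$, so that $h\asymp\ln n$. The range of $\Pi$ has dimension $O(n\delta^2/\gamma)$. By the Cauchy--Schwarz inequality and the density bounds, $\Pi g$ contributes $O(\sqrt\gamma\,\delta^2)$.

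For the remainder, let $B=\{x<u\}$ be an orthant in $p$ variables and put $\psi_u=(1-\Pi)\one_B$. We claim that
\[
|\psi_u(x)|\lesssim Q(u,x).
\]
The component of $\one\{x_i<u_i\}$ at scale $a$ vanishes for $a>l_i$. A sum of its components over consecutive scales has modulus at most $1$, being a difference of two conditional expectations with values in $[0,1]$. In the expansion of $\psi_u$, sum over $a_p$ first. The result is at most $1$ in modulus. It vanishes unless $a_i\le l_i$ for $i<p$ and $\sum_{i<p}(l_i-(a_i)_+)\le j$. Thus $\psi_u=0$ for $j<0$, and $|\psi_u|\lesssim(j+1)^{p-1}$ otherwise. The same summation gives $|\Pi\one_B|\lesssim h^{p-1}$, and the claim follows.

By Eq.~\eqref{eq:count},
\[
\E e^{\lambda\sigma\psi_u(X)}\le\exp(C\lambda^2h^{p-1}2^{-h})\qquad\text{for }|\lambda|\le c\lambda_h.
\]
Round $u$ to a grid of spacing $n^{-C}$, with $C$ large. This changes $\Pi\one_B$ by at most $1/n$. It changes $\one_B$ only within $p$ slabs of the grid, and the largest number of events in a slab has bounded expectation. The exponential maximal inequality over the grid now gives
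\[
\E\sup_u|P_n\sigma\psi_u|\lesssim\sqrt{h^p2^{-h}/n}+h^{p-1}/n .
\]
Multiplying by $\delta^3\sqrt{\ms}\asymp n\delta^3h^{1/2-p}$ gives the required bound.

Now let $p=1$. Write $g$ as a constant plus functions $g_i(x_i)$ of Lebesgue mean zero. Each term has $L^2$ norm $O(\gamma\delta)$, and each $g_i$ has variation $O(n\delta^3)$. The constant contributes $O(\gamma\delta/\sqrt n)$.

Put $b=2+\lceil\sqrt\gamma/\delta\rceil$. Order the events by $x_i$, and end a block whenever the sum of its signs reaches $\pm b$. The intervals between successive block ends carry the complete blocks. On such an interval $I$ put $\zeta=\pm b/(n|I|)$, with the sign of the block sum, and put $\zeta=0$ elsewhere. The distribution functions of $\sum_l\sigma_l\delta_{X_{li}}$ and $n\zeta(x)\,dx$ differ by at most $2b$. Integration by parts gives
\[
|P_n\sigma g_i|\lesssim\gamma\delta\|\zeta\|_2+b\delta^3 .
\]
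The number $T$ of events in a block satisfies $\Pr(T\le t)\le3t^2/b^4$, by Doob's inequality. Hence $\E(1/T)\lesssim b^{-2}$, and the expected number of blocks is $O(n/b^2)$. The beta law of uniform spacings and the upper density bound give $\E[1/|I|\mid\sigma]\lesssim n/T$. By Wald's identity, $\E\|\zeta\|_2^2\lesssim b^{-2}$. The bound follows from the choice of $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Consider the deterministic class of all $y$ that satisfy the two hypotheses. By Eq.~\eqref{eq:net}, it has a $\gamma\delta$-net in $L^2(P)$ with at most $\exp(Cn\delta^2/\gamma)$ members, \emph{all taken from the class}. For each member $y'$, the binomial tail bound gives
\[
\Pr\big(P_n(y'\notin S)>\kappa\delta^2/2\big)\le(2e\eta/\kappa)^{\kappa n\delta^2/2}.
\]
If $\eta$ is small in terms of $\gamma$ and $\kappa$, then w.h.p.\ none of these events occurs.

Where $\operatorname{dist}(y,S)>\tau$, the nearest member $y'$ of the net satisfies $y'\notin S$ or $|y-y'|>\tau$. Let $\psi(s)=\min\{1,(2|s|/\tau-1)_+\}$, and note that $P\psi(y-y')\le4\gamma^2\delta^2/\tau^2$. Lemma~\ref{lem:local}, contraction and Talagrand's inequality give, w.h.p.\ and uniformly in $y$,
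\[
P_n(|y-y'|>\tau)\le P_n\psi(y-y')\lesssim\frac{\gamma^2\delta^2}{\tau^2}+\frac{\sqrt\gamma\,\delta^2+\theta_n\delta^3}{\tau}+o(\delta^2).
\]
Choose first $\gamma$ and then $\eta$ small enough.
\end{proof}

\section{The correlation of trees with label noise}\label{app:riesz}

Here we prove Proposition~\ref{prop:edge}. We use only the first $p$ variables and keep the notation of Appendix~\ref{app:haar}. Let $\mathcal H$ be the set of Haar functions of level $h$ with all $a_i\ge0$, and let $N=|\mathcal H|\asymp h^{p-1}2^h$. Take the largest $h$ with $N\le n\delta^2$. Then $N\asymp n\delta^2$, $N\le n$ and $h\asymp\ln n$.

\emph{Step 1: a random Riesz product.} Let $(\xi_\phi)_{\phi\in\mathcal H}$ be independent uniform signs. For $0<\beta^2\le\lambda_h$, define
\[
\Psi(u)=\prod_{\phi\in\mathcal H}\big(1+\beta\xi_\phi\phi(u)\big),\qquad g(x)=\int\one\{x<u\}\,[(1-\Pi)\Psi](u)\,du .
\]
We claim that, for every $x$,
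\begin{equation}\label{eq:riesz}
\E\|g\|\lesssim1,\qquad \E g(x)^2\lesssim s^2,\qquad\text{where } s^2=\beta^2h^{p-1}4^{-h}.
\end{equation}

The kernel $K(u,u')=\E\Psi(u)\Psi(u')=\prod_{\mathcal H}(1+\beta^2\phi(u)\phi(u'))$ has at most $Q=Q(u,u')$ factors different from $1$. Therefore
\begin{equation}\label{eq:kernel}
|K-1|\le\beta^2Qe^{\beta^2Q},\qquad
\Big|K-1-\beta^2\sum_{\mathcal H}\phi(u)\phi(u')\Big|\le\beta^4Q^2e^{\beta^2Q}.
\end{equation}

For the norm, note that $\Psi\ge0$ and $\E\Psi=1$. Hence $\E\|g\|\le1+\E\|\Pi\Psi\|_2$. If $p\le2$, a product of two or more distinct members of $\mathcal H$ is either zero or, up to sign, a Haar function of level greater than $h$. In that case $\Pi\Psi=1$.

If $p\ge3$, we use $\Pi\Psi-1=\Pi(\Psi-1-\beta\sum_{\mathcal H}\xi_\phi\phi)$. The second bound in Eq.~\eqref{eq:kernel} controls the covariance of the function in parentheses. With Eq.~\eqref{eq:count}, it gives
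\[
\E\|\Pi\Psi-1\|_2^2\lesssim\sum_{l<h}2^l\iint_{j\ge0}(j+h-l+1)^{p-1}\beta^4Q^2e^{\beta^2Q}\,du\,du'\lesssim\beta^4h^{p-1}\lesssim h^{3-p}\le1 .
\]
This proves the first bound in Eq.~\eqref{eq:riesz}.

For the second bound, expand
\[
g=\sum_{|\phi|\ge h}c_\phi\tilde\phi,\qquad c_\phi=\int\Psi\phi,\qquad\tilde\phi(x)=2^{|\phi|}\int\one\{x<u\}\phi(u)\,du .
\]
The sum is finite. Each $\tilde\phi$ has modulus at most $1$ and vanishes outside the support of $\phi$.

The kernel $K$ depends only on the digitwise sum of $u$ and $u'$ modulo $2$. Distinct Walsh coefficients of $\Psi$ are therefore orthogonal as random variables. The Haar spaces of different shapes are spanned by disjoint sets of Walsh functions, so $\E c_\phi c_{\phi'}=0$ when the shapes differ. By the same invariance, $\E c_\phi^2$ depends only on the shape. A point $x$ lies in the support of one of the $2^{|\phi|}$ functions of each shape. Since these functions have mean zero,
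\begin{align*}
\E g(x)^2&\le\sum_{l\ge h}2^{-l}\sum_{|\phi|=l}\iint\phi(u)\phi(u')\,(K(u,u')-1)\,du\,du'\\
&\lesssim\sum_{l\ge h}2^{-l}\iint_{j\ge0}(j+1)^{p-1}\beta^2Qe^{\beta^2Q}\,du\,du'\lesssim\beta^2h^{p-1}4^{-h}.
\end{align*}
This proves Eq.~\eqref{eq:riesz}.

Now fix $\beta^2=\lambda_h/3$ and put $G_\xi=\delta g/s$. Multiplying the terms of degree $l$ in $\xi$ by $3^{l/2}$ replaces $\beta$ by $\sqrt3\beta$, for which Eq.~\eqref{eq:riesz} still holds. Also $1/s\asymp N/(\beta h^{3(p-1)/2})\asymp\delta^2\sqrt{\ms}$. With Bonami's inequality, we obtain
\begin{equation}\label{eq:G}
\E\|G_\xi\|\lesssim\delta^3\sqrt{\ms},\qquad\sup_x\E G_\xi(x)^4\lesssim\delta^4 .
\end{equation}

\emph{Step 2: the linear part.} Identify $G_\xi$ with the vector of its values at the training points. Its part of degree one in $\xi$ is $M\xi$, where $M$ is the $n\times N$ matrix
\[
M_{i\phi}=\delta h^{-(p-1)/2}\tilde\phi(X_i).
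\]
Let $\mu_l$ be the singular values of $M$. For $\phi\in\mathcal H$, the function $\tilde\phi$ is a product of tent functions, so $P\tilde\phi^2\asymp2^{-h}$. Moreover, $|(MM^T)_{ii'}|\le\delta^2h^{1-p}Q(X_i,X_{i'})$. By Eq.~\eqref{eq:count} and the density bounds,
\[
\E\sum_l\mu_l^2\asymp N,\qquad
\E\sum_l\mu_l^4=\sum_{i,i'}\E(MM^T)_{ii'}^2\lesssim n\delta^4+n^2\delta^4h^{1-p}2^{-h}\lesssim N .
\]
H\"older's inequality gives $\E\|M\|_*\gtrsim N$ for the nuclear norm $\|M\|_*=\sum_l\mu_l$. Replacing one event changes $\|M\|_*$ by $O(\delta)$. By McDiarmid's inequality, $\|M\|_*\gtrsim N$ w.h.p. From now on we condition on positions $X_1,\dots,X_n$ with this property.

\emph{Step 3: coupling the signs to the labels.} Let $\omega$ be a standard Gaussian vector in $\R^n$. Realize $Y_i$ as the sign of $\omega_i$ minus a suitable threshold. The thresholds are bounded because $f$ is bounded. Then $v_i$ is a function of $\omega_i$, and $q_i=\E v_i\omega_i\ge c$.

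By polar decomposition, there is an $n\times N$ matrix $U$ with orthonormal columns such that
\[
\operatorname{tr}(U^T\diag(q)M)=\|\diag(q)M\|_*\gtrsim N .
\]
The vector $\zeta=U^T\omega$ is standard Gaussian in $\R^N$. So $\xi=\sgn\zeta$ has independent uniform signs, and Eq.~\eqref{eq:G} applies to it.

Let $\pi_i\le1$ be the squared length of row $i$ of $U$; then $\sum_i\pi_i=N$. Conditioning on $\zeta$ multiplies the $L^2$ norm of the Hermite component of degree $l$ of $v_i$ by $\pi_i^{l/2}$, and keeps the components orthogonal. Since $v_i$ has mean $0$ and variance $1$,
\[
\E[v_i\mid\zeta]=q_i(U\zeta)_i+R_i,\qquad\E R_i^2\le\pi_i^2,\qquad\sum_i\E\big(\E[v_i\mid\zeta]^2\big)\le N .
\]
Also $\E[\zeta\mid\xi]=\sqrt{2/\pi}\,\xi$ and $\E[\xi_\phi G_\xi(X_i)]=M_{i\phi}$. For the Euclidean inner product on $\R^n$, it follows that
\[
\E\langle v,G_\xi\rangle\ge\sqrt{2/\pi}\,\operatorname{tr}(U^T\diag(q)M)-C\delta\sum_i\pi_i\gtrsim N,
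\]
provided that $\delta_0$ is small.

Call $\xi$ \emph{good} if $\|G_\xi\|\le b\delta^3\sqrt{\ms}$ and $P_nG_\xi^4\le b\delta^4$. By Eq.~\eqref{eq:G}, the other sign vectors have probability $O(1/b)$. Conditioning on $\zeta$ and using H\"older's inequality, we bound their contribution to the last expectation by
\[
C\sqrt N\,\big(\E\langle G_\xi,G_\xi\rangle^2\big)^{1/4}b^{-1/4}\lesssim Nb^{-1/4}.
\]
Fix a large constant $b$. The seminorm $F(w)=\max_{\xi\text{ good}}|\langle w,G_\xi\rangle|$ depends only on the positions, and it satisfies $\E F(v)\ge c_1N$. By the definition of a good vector,
\begin{equation}\label{eq:F}
F(w)\lesssim n\delta\,(P_n|w|^{4/3})^{3/4}\le n\delta\,(P_nw^2)^{1/2},\qquad
F(w)\lesssim n\delta^3\sqrt{\ms}\,\sup_B|P_nw\one_B| .
\end{equation}

\emph{Step 4: uniformity in $z$.} Let $v'$ be an independent copy of $v$. For a fixed $w\in\R^n$, the triangle and Jensen inequalities give
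\[
\E F(v-w)\ge\tfrac12\E F(v-v')\ge\tfrac12c_1N.
\]
By Eq.~\eqref{eq:F}, $F$ has Lipschitz constant $O(\sqrt N)$. Convex concentration gives
\[
\Pr\big(F(v-w)<c_1N/4\big)\le Ce^{-c_2N}.
\]
Consider the integer vectors $w$ with at most $n\delta^3$ nonzero entries and $\sum_i|w_i|\le n\delta^2$. There are at most $\exp(Cn\delta^3\ln(1/\delta))$ of them. If $\delta_0$ is small, then w.h.p.\ they all satisfy $F(v-w)\ge c_1N/4$.

Now let $P_n\rho(z)\le c\delta^2$ with $c\le1$. Split $z=z'+z''+z'''$ into the entries with modulus in $[0,1]$, $(1,1/\delta]$ and $(1/\delta,\infty)$. Let $w$ be $z'''$ rounded toward zero. It is one of the integer vectors above, and
\[
P_n(z')^2\le c\delta^2,\qquad P_n|z''|^{4/3}\le\delta^{5/3},\qquad P_n(z'''-w)^2\le\delta^3 .
\]
By Eq.~\eqref{eq:F}, $F(z-w)\lesssim(\sqrt c+\delta^{1/4}+\delta^{1/2})N$. For small $c$ and $\delta_0$, we conclude that $F(v-z)\ge c_1N/8$. The last bound in Eq.~\eqref{eq:F} then gives
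\[
\sup_B|P_n[(v-z)\one_B]|\gtrsim\frac N{n\delta^3\sqrt{\ms}}\asymp\frac1{\delta\sqrt{\ms}},
\]
which proves Proposition~\ref{prop:edge}.\qed

\end{document}
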